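# The Complexity of Computing All Robust and Partial Semi-Discrete Optimal Transport Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust and partial optimal transport depend on a parameter that controls how much mass is discarded, and its right value is rarely known in advance. For one value of the parameter, the semi-discrete problem in fixed dimension can be solved to high precision in polynomial time. We study the problem of solving it for all values at once, under the squared Euclidean cost.

First, we give a quasi-polynomial-time algorithm that outputs the optimal costs and plans, to high precision, as piecewise polynomials in the parameter. It applies to polynomial densities on the unit cube, over any parameter range in which every discrete point receives inverse-polynomial mass, provided the density is polynomially bounded above and below. For $n$ points of polynomial spread and inverse-polynomial masses, it covers the entire range. With polynomial degree and polynomially many bits of precision, it runs in $n^{O(\log n)}$ time.

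Second, we show that the first guarantee is tight. For the uniform distribution on the square and $n$ points of equal mass, which may be exponentially close, such a representation can require size $n^{\Omega(\log n)}$. Finally, with arbitrary masses it can require size $2^{\Omega(n)}$. Both lower bounds also hold for the number of combinatorial changes of the optimal plan.

## 1 Introduction

Let $\mu$ be a probability distribution with density $f$ on $A=[0,1]^d$, where $d\ge2$ is a constant. Let $\nu$ be a distribution with masses $\nu_1,\dots,\nu_n$ on a set $B=\{b_1,\dots,b_n\}\subset A$ whose pairwise distances are at least $1/\Delta$. A *transport plan* $\tau$ is a measure on $A\times B$ with marginals at most $\mu$ and $\nu$. Write $\mathrm M(\tau)$ for its mass and $¢(\tau)=\int|x-b|^2\,d\tau$ for its cost. Define

$$C(\alpha)=\min_{\mathrm M(\tau)=\alpha}¢(\tau),\qquad R(\lambda)=\min_\tau\ \big[¢(\tau)+\lambda(1-\mathrm M(\tau))\big].$$

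The minimizers are the *$\alpha$-optimal partial transport* ($\alpha$-OPT) plan and the *$\lambda$-robust optimal transport* ($\lambda$-ROT) plan. We call $C$ and $R$ the *profiles* of the instance, and write $\alpha(\lambda)$ for the mass of the $\lambda$-ROT plan. All mass is transported once $\lambda\ge d$.

Profiles are used to select the fraction of outliers [16] and to define robust metrics [17]. We ask how complicated a semi-discrete profile can be, and how quickly all of it can be computed. We represent a function of one variable as a piecewise polynomial, whose *size* is the sum of (degree $+\,1$) over its pieces. Running times refer to a real RAM that finds the real roots of a degree-$D$ polynomial in $D^{O(1)}$ time.

**Related work.** Partial transport between continuous measures was analyzed by Caffarelli and McCann [3] and Figalli [9]. Agarwal, Raghvendra, Shirzadian and Yao [1] characterized semi-discrete $\alpha$-OPT and $\lambda$-ROT plans by restricted Voronoi diagrams. They compute one such plan within error $\varepsilon$ in $n^{O(d)}\log(1/\varepsilon)$ time. Since $R$ is concave and Lipschitz, it has an $\varepsilon$-approximation with $O(\varepsilon^{-1/2})$ linear pieces, but this bound is exponential in the number of bits of precision.

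Phatak et al. [16] studied the computation of the whole profile for discrete distributions. Near-linear algorithms are known for equal masses on the line [2, 7]. Parametric minimum-cost flow on general networks can have exponentially many breakpoints [8, 19]. Those constructions choose all capacities and costs freely, which cannot be done when $\mu$ is uniform on a square. Continuation methods trace families of semi-discrete problems by differential equations [4, 5]. We know of no earlier high-precision bound for the whole semi-discrete profile that is subexponential in both $n$ and $\log(1/\varepsilon)$.

**Our contributions.** Throughout, $n,\kappa,\Delta\ge2$, $q\ge1$ and $\varepsilon\le1/2$. Set $L=\log_2(nq\kappa\Delta/\varepsilon)$. An optimal plan is described by $n$ weights, which assign one cell of $A$ to each point of $B$ (Section 2).

**Theorem 1.1.** *Let $f$ be a polynomial of degree at most $q$ with $1/\kappa\le f\le\kappa$ on $A$. Suppose that for every $\lambda\in[\lambda_0,d]$, the $\lambda$-ROT plan delivers mass at least $1/\kappa$ to every point of $B$. Then in*

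$$\kappa^{O(1)}(nqL)^{O(\log L)}$$

*time one can compute piecewise polynomials that approximate $R(\lambda)$, $\alpha(\lambda)$ and the optimal weights within $\varepsilon$ on all of $[\lambda_0,d]$. The resulting cells differ from the optimal cells in total mass at most $\varepsilon$.*

*Afterwards, for any $\alpha\in[\alpha(\lambda_0),1]$, one can report $C(\alpha)$ within $\varepsilon$ in $L^{O(1)}$ time. In $nL^{O(1)}$ time one can report weights whose cells differ from those of the $\alpha$-OPT plan in total mass at most $\varepsilon$.*

**Corollary 1.2.** *If $f$ is as above and $\nu_i\ge1/\kappa$ for all $i$, the same conclusions hold for all $\lambda\in[0,d]$ and $\alpha\in[0,1]$, with running time $(\kappa\Delta)^{O(1)}(nqL)^{O(\log L)}$.*

When $q,\kappa,L\le n^{O(1)}$, the bound of Theorem 1.1 is $n^{O(\log n)}$. This cannot be improved.

**Theorem 1.3.** *Let $\mu$ be uniform on $[0,1]^2$. For every large $n$, there are $n$ points of mass $1/n$ with $\Delta\le2^{O(n^2)}$, a value $\lambda_0$, and $\varepsilon=2^{-O(n^2)}$ such that:*

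1. *the hypothesis of Theorem 1.1 holds with $\kappa=2n$; and*
2. *every piecewise polynomial within $\varepsilon$ of $R$ on $[\lambda_0,2]$ has size $n^{\Omega(\log n)}$.*

*The same size bound holds for $C$ on some instance with equal masses. There is also an instance with equal masses in which the adjacency graph of the optimal cells changes $n^{\Omega(\log n)}$ times as $\lambda$ increases.*

Some lower bound on the masses is necessary for a quasi-polynomial algorithm.

**Theorem 1.4.** *Let $\mu$ be uniform on $[0,1]^2$. For every large $n$, there are $n$ points of masses at least $2^{-O(n^2)}$ with $\Delta\le2^{O(n^3)}$, and $\varepsilon=2^{-O(n^3)}$, such that every piecewise polynomial within $\varepsilon$ of $R$ has size $2^{\Omega(n)}$. The same holds for $C$ on some instance. There is also an instance in which the adjacency graph of the optimal cells changes $2^{\Omega(n)}$ times.*

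### 1.1 Comparison with prior work

Our algorithm does not visit the combinatorial changes of the optimal plan one at a time. It applies Newton's method to an entire piecewise polynomial curve of weights. Each step multiplies the number of pieces by a polynomial factor, and $O(\log L)$ steps suffice. The local analysis follows the approach of Kitagawa, Mérigot and Thibert [13]. We carry it out in a norm that measures the displacement of cell boundaries, so that its constants are independent of $\Delta$. This is what allows the upper and lower bounds to meet.

The lower bounds repeatedly fold a one-dimensional signal, an idea also found in [8, 18, 19]. We store the signal in the shape of a parallelogram and fold it by straight cuts of prescribed area. The cuts are realized by placing the points of $B$ at widely separated scales, in the spirit of [5]. The growth rate $n^{\Theta(\log n)}$ is known for parametric shortest paths [6, 12], where the upper bound comes from halving paths. Here the logarithm in the exponent counts Newton steps.

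## 2 Stability of Restricted Voronoi Diagrams

For weights $y\in\mathbb R^n$, the *restricted Voronoi cell* of $b_i$ is the convex set

$$RV_i(y)=\big\{x\in A:\ |x-b_i|^2-y_i\le\min\{0,\ \min_j(|x-b_j|^2-y_j)\}\big\}.$$

Let $m_i(y)=\mu(RV_i(y))$. The plan *induced* by $y$ sends $RV_i(y)$ to $b_i$. A vector $y\ge0$ is *valid* if $m_i(y)\le\nu_i$ for all $i$, with equality whenever $y_i<\max_jy_j$.

**Lemma 2.1** ([1, Lemmas 2.1 and 2.2]). *For every $\lambda>0$ there is a valid $y$ with $\max_iy_i=\lambda$, and every such $y$ induces a $\lambda$-ROT plan. For every $\alpha\in[0,1]$ there is a valid $y$ with $\sum_im_i(y)=\alpha$, and every such $y$ induces an $\alpha$-OPT plan.*

Fix a valid vector $y(\lambda)$ with maximum $\lambda$. The dual objective

$$D(y)=\sum_i\nu_iy_i-\int_A\max\{0,\ \max_i(y_i-|x-b_i|^2)\}\,d\mu$$

is concave with gradient $\nu-m(y)$. Hence $y(\lambda)$ maximizes $D$ subject to $y\le\lambda$, and $R(\lambda)=D(y(\lambda))$. Ties occur on a null set, so complementary slackness shows that the optimal plan is unique.

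In Sections 2 and 3 we assume the hypotheses of Theorem 1.1. The letter $K$ denotes a quantity $(nq\kappa)^{O(1)}$ that may grow between occurrences. It never depends on $\Delta$ or $\varepsilon$.

**A norm on weights.** Define

$$\operatorname{Lip}(z)=\max_{i\ne j}\frac{|z_i-z_j|}{|b_i-b_j|},\qquad\|z\|_*=\|z\|_\infty+\operatorname{Lip}(z).$$

Adding $z$ to $y$ translates each weighted bisector $H_{ij}$ by at most $\operatorname{Lip}(z)/2$. Since $d\ge2$, the volume of a ball inside $A$ is Lipschitz in its squared radius. Therefore

$$\sum_i\operatorname{vol}\big(RV_i(y)\,\triangle\,RV_i(y+z)\big)\le K\|z\|_*.\tag{1}$$

Let $v=1/(2\kappa^2)$. Let $Y$ be the set of vectors $y\le d+1$ all of whose cells have volume at least $v$. The set $\{(x,y):x\in RV_i(y)\}$ is convex, so $Y$ is convex by the Brunn–Minkowski inequality (compare [11]). By (1), $Y$ contains the $\|\cdot\|_*$-ball of radius $1/K$ around $y(\lambda)$ for every $\lambda\in[\lambda_0,d]$.

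**The Jacobian.** The *walls* of the diagram are the sets $RV_i\cap RV_j$ and the spherical part of the boundary of each $RV_i$. Let $w_{ij}$ and $w_{i0}$ be the integrals of $f$ over these walls. Put

$$c_{ij}=\frac{w_{ij}}{2|b_i-b_j|},\qquad c_{i0}=\frac{w_{i0}}{2\sqrt{y_i}},\qquad (J(y)z)_i=\sum_{j\in\{0,\dots,n\}\setminus\{i\}}c_{ij}(z_i-z_j),$$

with the convention $z_0=0$. This is the usual derivative of the cell masses [13, 15]. An *averaged Jacobian* $\bar J$ is the average of $J$ over a segment in $Y$, possibly a single point. The next three lemmas are proved in Appendix A.

**Lemma 2.2.** *On $Y$, the derivative of $m$ is $J$. For $y,y'\in Y$ and all $z$,*

$$\|(J(y)-J(y'))z\|_1\le K\|y-y'\|_*^{1/2}\|z\|_*.$$

**Lemma 2.3.** *For every averaged Jacobian $\bar J$ and every $z$,*

$$\operatorname{Lip}(z)\le K\sum_{i:\,z_i\ne0}|(\bar Jz)_i|.$$

*In particular, $\operatorname{Lip}(y-y')\le K\|m(y)-m(y')\|_1$ for $y,y'\in Y$.*

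We will repeatedly combine this with the following observation:

$$\text{if }\min_iz_i\le0\le\max_iz_i,\text{ then }\|z\|_*\le(1+\sqrt d)\operatorname{Lip}(z).\tag{2}$$

It applies to the difference of two vectors with the same maximum. In particular, $y(\lambda)$ is unique for $\lambda\in[\lambda_0,d]$.

**Lemma 2.4.** *On $[\lambda_0,d]$, every $y_i(\lambda)$ and every $m_i(y(\lambda))$ is nondecreasing. Moreover, $\|y(\lambda)-y(\lambda')\|_*\le K|\lambda-\lambda'|$.*

## 3 An Algorithm for the Whole Profile

Call a function on $\mathbb R^n$ *$P$-simple* if there are at most $P$ *test polynomials* of degree at most $P$ with the following property. Wherever the signs of the tests are fixed, the function equals a polynomial of degree at most $P$. We also require that the tests, and this polynomial once the signs are given, can be evaluated in $P$ operations. The next two lemmas are proved in Appendix B.

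**Lemma 3.1.** *Given $0<\eta\le1/2$, let $P=(nq\log(\kappa/\eta))^{O(1)}$. In $P$ time one can construct $P$-simple functions that approximate each $m_i$ and $D$ within $\eta$ on $[0,d+1]^n$.*

**Lemma 3.2.** *Given $\lambda\in[\lambda_0,d]$ and $0<\eta\le1/2$, one can compute $y(\lambda)$ within $\eta$ in the norm $\|\cdot\|_*$ in $(nq\log(\kappa\Delta/\eta))^{O(1)}$ time.*

### 3.1 Description of the algorithm

Set $\rho=(nq\kappa)^{-c}$ and $\eta=\varepsilon(nq\kappa)^{-c'}$ for sufficiently large constants $c$ and $c'\gg c$. The quantities $K$ below do not depend on $c$ or $c'$.

1. **Separate the saturation events.** For each $i$, find $\lambda_i\in[\lambda_0,d]$ such that $m_i(y(\lambda))\ge\nu_i-\eta$ for $\lambda\ge\lambda_i$, and $m_i(y(\lambda))<\nu_i$ for $\lambda_0\le\lambda<\lambda_i$. This mass is monotone, is $K$-Lipschitz, and equals $\nu_i$ at $\lambda=d$. Thus bisection against the threshold $\nu_i-\eta/2$, with evaluations accurate to $\eta/8$, finds $\lambda_i$.

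   Cut $[\lambda_0,d]$ at these values, and then into intervals of length at most $\rho$. For an interval $I$ with left endpoint $\lambda^\circ$, let $S=\{i:\lambda_i\le\lambda^\circ\}$. Throughout $I$,
   $$y_i(\lambda)=\lambda\quad(i\notin S),\qquad|m_i(y(\lambda))-\nu_i|\le\eta\quad(i\in S).\tag{3}$$

2. **Initialize.** On each $I$, compute $y^\circ$ within $\eta/\Delta$ of $y(\lambda^\circ)$, and reset its coordinates outside $S$ to $\lambda^\circ$. The initial curve is $y^\circ+(\lambda-\lambda^\circ)\mathbf 1$.

3. **Refine the curve.** If $S$ is neither empty nor all of $\{1,\dots,n\}$, repeat the following $O(\log L)$ times. Apply the Newton map below to the whole current curve. Then reduce the degree of every piece to $O(L)$.

**The Newton map.** Let $h=\eta^2/\Delta^3$, and let $\tilde m$ be a simple approximation of $m$ with error $\eta h$. Let $\tilde J(y)$ be the matrix with columns $(\tilde m(y+he_j)-\tilde m(y))/h$. Since $\|e_j\|_*\le2\Delta$, Lemma 2.2 gives, for $y$ near the optimal curve,

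$$\|(\tilde J(y)-J(y))z\|_1\le K\eta\|z\|_*.\tag{4}$$

Identify $\mathbb R^S$ with the vectors that vanish outside $S$, and use the subscript $S$ for restriction to these coordinates. With $J_0=\tilde J_S(y^\circ)$ and $T=\lceil\log_2(1/\eta)\rceil$, define

$$Q(y)=\sum_{t=0}^{T-1}\big(\mathrm{Id}-J_0^{-1}\tilde J_S(y)\big)^tJ_0^{-1},\qquad\mathcal N(y)=y-Q(y)\,(\tilde m(y)-\nu)_S.$$

The coordinates of $\mathcal N$ are $(nqL)^{O(1)}$-simple.

### 3.2 Correctness and efficiency

**Lemma 3.3.** *Suppose $S$ is a nonempty proper subset of $\{1,\dots,n\}$ and $\lambda\in I$. If $e=y-y(\lambda)$ lies in $\mathbb R^S$ and $\|e\|_*\le\sqrt\rho$, then*

$$\|\mathcal N(y)-y(\lambda)\|_*\le K(\|e\|_*^{3/2}+\eta).$$

*Proof.* Every vector in $\mathbb R^S$ has a zero coordinate. By Lemma 2.3, (2) and (4), $J_0$ is invertible and $\|J_0^{-1}u\|_*\le K\|u\|_1$. Lemma 2.4 gives $\|y-y^\circ\|_*\le2\sqrt\rho$.

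By Lemma 2.2 and (4), the operator $Z=\mathrm{Id}-J_0^{-1}\tilde J_S(y)$ has norm at most $K(\rho^{1/4}+\eta)\le1/2$. Thus $\|Q(y)u\|_*\le K\|u\|_1$. Also, $\mathrm{Id}-Q(y)\tilde J_S(y)=Z^T$ has norm at most $\eta$.

Lemma 2.2, (3) and (4) give

$$(\tilde m(y)-\nu)_S=\tilde J_S(y)e+u,\qquad\|u\|_1\le K(\|e\|_*^{3/2}+\eta).$$

The new error is $Z^Te-Q(y)u$, and the bound follows. ∎

**Lemma 3.4.** *One round of Step 3 replaces each piece by $(nqL)^{O(1)}$ pieces of degree $O(L)$, in $(nqL)^{O(1)}$ time per piece. Degree reduction adds error at most $\eta$ in $\|\cdot\|_*$.*

*Proof.* Substitute the current polynomial curve into the tests of $\mathcal N$, and split its interval at the roots of the tests that do not vanish identically. This gives $(nqL)^{O(1)}$ open intervals. On each, the new curve is a polynomial of degree $g\le(nqL)^{O(1)}$, which we find by interpolation. Its error bound extends to the endpoints because $y(\lambda)$ is continuous.

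Rescale one such interval to length one. Each coordinate is bounded there by $d+1$. By Markov's inequality for polynomials, its $j$th derivative is bounded by $(d+1)(2g^2)^j$. Split the interval into $4g^2$ equal parts. On each part, truncate the Taylor series of the coordinates in $S$ at degree $g_0$. The error is at most $(d+1)2^{-g_0}$, which is at most $\eta/(3\Delta)$ for some $g_0=O(L)$ independent of $g$. ∎

### 3.3 Putting everything together

*Proof of Theorem 1.1.* If $S$ is empty, the initial curve is exact. If $S=\{1,\dots,n\}$, apply Lemma 2.3, (3) and (2) to $y(\lambda)-y(\lambda^\circ)-(\lambda-\lambda^\circ)\mathbf 1$. They show that the initial error is at most $K\eta$.

Otherwise, the initial error is at most $K(\rho+\eta)\le\sqrt\rho$. One round turns an error bound $e\le\sqrt\rho$ into

$$K(e^{3/2}+\eta)\le\max\{e^{4/3},\,2K\eta\}.$$

After $O(\log L)$ rounds the error is at most $K\eta$. There are $(nq\kappa)^{O(1)}$ initial intervals, so Lemma 3.4 gives the running time. Inequality (1) bounds the error of the cells. One more substitution, into the simple approximations of $D$ and $\sum_im_i$, gives $R(\lambda)$ and $\alpha(\lambda)$ within $K\eta$.

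Given $\alpha$, bisection on the stored approximation finds $\lambda$ with $|\alpha(\lambda)-\alpha|\le K\eta$ in $L^{O(1)}$ time. Let $\lambda'$ satisfy $\alpha(\lambda')=\alpha$. By Lemma 2.4, the regions covered at $\lambda$ and $\lambda'$ are nested, and

$$\|m(y(\lambda))-m(y(\lambda'))\|_1=|\alpha(\lambda)-\alpha|.$$

By Lemma 2.3, corresponding bisectors are within $K\eta$ of each other. Hence the two diagrams differ in mass at most $K\eta$, and $R(\lambda)-\lambda(1-\alpha(\lambda))$ is within $K\eta$ of $C(\alpha)$. For large $c'$, all these errors are at most $\varepsilon$. ∎

*Proof of Corollary 1.2.* Let $\lambda_0=(4\kappa^2\Delta)^{-2}$. The balls of radius $\sqrt{\lambda_0}$ around the points of $B$ are disjoint and have mass at most $1/\kappa$. So for $\lambda\le\lambda_0$, the vector $\lambda\mathbf 1$ is valid, and Lemma 3.1 gives the profiles.

For $\lambda\ge\lambda_0$, a point either receives its full mass or has the maximum weight. In the latter case its cell contains the part of its ball inside $A$. Thus Theorem 1.1 applies with $\kappa$ replaced by $(\kappa\Delta)^{O(1)}$. ∎

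## 4 Lower Bounds in the Unit Square

From now on, $\mu$ is uniform on $A=[0,1]^2$. We describe a process that cuts convex regions, and then show that optimal plans imitate it. The three lemmas of this section are proved in Appendix C.

**Cuts, registers and sweeps.** A *cut* is specified by a direction $v$ and an area. It removes from a convex region the part of that area on which $\langle x,v\rangle$ is largest. Cuts commute with translations, and invertible linear maps take cuts to cuts.

A *register* is a family of parallelograms that, in one fixed linear coordinate system, are translates of $[0,a]\times[0,b]$ with $ab=1$. Its *signal* is $p=a-1$. Areas in these coordinates are called *normalized*.

A *sweep of amplitude $r$* is a parameter interval on which the signal is continuous, stays in $[-r,r]$, and takes the values $-r$ and $r$ at the two ends, in either order. When we count sweeps, we require disjoint interiors.

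**Lemma 4.1 (Single fold).** *Let $0<r\le1/100$. There are four cuts, each of normalized area at least $r$, that turn a register with $|p|\le r$ into a register of normalized area at least $r$. The new signal $F(p)$ is continuous, with $F(0)\le-r/10$ and $F(\pm r)\ge r/10$.*

This fold discards almost all of the area. The next one folds many times and keeps a constant fraction of the area, at the price of a much smaller amplitude.

**Lemma 4.2 (Multiple folds).** *There is an absolute constant $c_0>0$ with the following property. Let $k$ and $1/\theta$ be positive integers, and let $0<r,\theta\le c_0/k^3$. There is a sequence of cuts, whose normalized areas are positive multiples of $\theta$, that turns a register with $|p|\le r$ into a register of normalized area at least $1/16$. The new signal $F(p)$ is continuous, and*

$$(-1)^{j+1}F\big(jr/(2k)\big)\ge r^3\qquad(j=0,\dots,2k).$$

By the intermediate value theorem, Lemma 4.1 turns each sweep of amplitude $r$ into two sweeps of amplitude $r/10$. Lemma 4.2 turns it into $2k$ sweeps of amplitude $r^3$.

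**The cutting process.** Fix positive masses $\nu_1,\dots,\nu_n$ of total one, and unit directions $v_1,\dots,v_{n-1}$. We always take

$$\nu_1\le\tfrac1{10},\qquad\tfrac15\le\sum_{j>2}\nu_j\le\tfrac14,\qquad v_1=(-1,0),\qquad v_2=(0,1).$$

For $\beta\in[0,\nu_1/4]$, choose $\lambda_\beta\le2$ so that $P_0=\{x\in A:|x|^2\le\lambda_\beta\}$ has area $1-\beta$. Obtain $P_i$ from $P_{i-1}$ by the cut in direction $v_i$ that leaves area $\sum_{j>i}\nu_j$. The first cut has area $\nu_1-\beta$, and every later cut has the fixed area $\nu_i$.

We have $\lambda_\beta>5/4$. Otherwise $P_0$ would miss the triangle $x_1+x_2>\sqrt{5/2}$, whose area exceeds $1/20$. Thus $A\setminus P_0\subset[1/2,1]^2$, and $P_2$ is a rectangle of fixed area and width $1-\nu_1+\beta$. Dividing this width by $1-7\nu_1/8$ makes $P_2$ a register. As $\beta$ varies, it has a sweep of any amplitude up to $\nu_1/8$.

**Lemma 4.3 (Realization).** *Suppose $\nu_{n-1}=\nu_n$. Suppose also that $P_{n-2}$ is a register, bounded by four cuts, that makes $N$ sweeps of amplitude $r\le1/100$. Let $\delta=c_12^{-n}\nu_1\nu_n^2r$ for a small absolute constant $c_1$. Then each of the following holds for some set $B\subset A$ with these masses.*

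1. *We have $\Delta\le\delta^{-n}$. For every $\lambda\in[\lambda_{\nu_1/4},2]$, each $b_i$ receives mass at least $\nu_i/2$. Every piecewise polynomial within $\delta^n$ of $R$ on this interval has size at least $\sqrt{N/2}$.*
2. *We have $\Delta\le\delta^{-n}$, and every piecewise polynomial within $\delta^n$ of $C$ has size at least $\sqrt{N/2}$.*
3. *The adjacency graph of the optimal cells changes at least $N$ times.*

*Proof of Theorem 1.3.* Take $\nu_1=1/n$, and give $P_2$ area $\lfloor n/4\rfloor/n$. Start with amplitude $1/(8n)$. Apply Lemma 4.2 with $k=\lfloor n^{1/5}\rfloor$ a total of $T=\lfloor\frac15\log_{16}n\rfloor$ times. Each time, let $\theta$ be the normalized value of the true area $1/n$. Then $1/\theta$ is an integer and

$$\theta\le5\cdot16^T/n\le5n^{-4/5},$$

so the lemma applies for large $n$. We obtain $(2k)^T=n^{\Omega(\log n)}$ sweeps of amplitude $(8n)^{-3^T}\ge2^{-O(n)}$.

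Cut the last register parallel to a side, leaving area $2/n$. This preserves its signal. Every cut after the first has area a multiple of $1/n$, so we replace it by parallel cuts of area exactly $1/n$. This refinement does not change the final register. The proof of Lemma 4.3 applies to the refined sequence, since it does not use the bounds on $\sum_{j>2}\nu_j$. There are now $n$ equal masses and $\delta=2^{-O(n)}$, which gives the theorem. ∎

*Proof of Theorem 1.4.* Take $\nu_1=1/10$, and give $P_2$ area $1/4$. Start with amplitude $1/100$, and apply Lemma 4.1 a total of $T=\lfloor(n-4)/4\rfloor$ times. Add at most three halving cuts parallel to a side, so that there are $n-2$ cuts. We obtain $2^T$ sweeps of amplitude $2^{-O(n)}$, and all areas are at least $2^{-O(n^2)}$. Apply Lemma 4.3, with $\delta=2^{-O(n^2)}$. ∎

## 5 Conclusion

Under the hypotheses of Theorem 1.1, with $q$, $\kappa$ and $L$ polynomial in $n$, the worst-case size of the robust profile is $n^{\Theta(\log n)}$. Our lower bounds use exponentially close points, so they do not show that Corollary 1.2 is tight for polynomial spread. We also leave open whether the factor $\Delta^{O(1)}$ in that corollary can be removed, and what happens for other ground costs.

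## A Missing Proofs from Section 2

*Proof of Lemma 2.2.* Let $\eta=\|y-y'\|_*$. We may assume $\eta\le1$, because all wall integrals are at most $K$ and $y_i\ge1/K$ on $Y$. The segment $y_t=(1-t)y+ty'$ lies in $Y$.

Consider the wall on $H_{ij}$. Identify the parallel hyperplanes $H_{ij}(y_t)$ by orthogonal projection, so that each point $x_t$ moves by at most $\eta$. Suppose $x_t$ belongs to the wall at exactly one of $t=0,1$. Then another constraint of the cell changes from satisfied to violated, or conversely. It is tight at some $x_t$ within distance one of $A$. For each constraint, we bound the $(d-1)$-volume of such points. We use the fact that a wedge of angle $\vartheta$, whose edge passes within distance one of $A$, meets $A$ in volume $O(\vartheta)$.

* **A third point $b_k$.** All three bisectors pass through $x_t$. The cell of each of the three points lies in a wedge of angle $\pi$ minus the angle of the triangle $b_ib_jb_k$ at that point. Hence all angles of the triangle are at most $\pi-\Omega(v)$, and the largest has sine $\Omega(v)$. Since $\sin\angle b_k\le\sin\angle b_i+\sin\angle b_j$, we may assume by symmetry that $\sin\angle b_j=\Omega(v)$. This is the sine of the angle between $H_{ij}$ and $H_{jk}$. Both hyperplanes move by at most $\eta$, so $x_0$ lies in a slab of width $O(\eta/v)$ in $H_{ij}(y)$.
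* **A facet of $A$.** The bisector splits the halfspace of that facet containing $A$ into two wedges, which contain $RV_i$ and $RV_j$. Both angles are therefore $\Omega(v)$, and we again obtain a slab of width $O(\eta/v)$.
* **The ball of $b_i$.** Its section has a fixed projected center and squared radius $y_i-\operatorname{dist}(b_i,H_{ij})^2$. This quantity changes by $O(\eta)$. The radius is bounded and changes by $O(\sqrt\eta)$.

By Markov's inequality, $f$ is $K$-Lipschitz on $A$. Thus $w_{ij}$ changes by at most $K\sqrt\eta$. The last two cases give the same bound for the integral of $f$ over the intersection of $RV_i$ with a facet of $A$.

For the spherical wall, the divergence theorem gives

$$\sqrt{y_i}\,w_{i0}=\int_{RV_i}\operatorname{div}\big(f(x)(x-b_i)\big)\,dx-\sum_Fh_F\int_Ff.$$

Here $F$ ranges over the flat faces of the cell, and $h_F$ is the signed distance of its hyperplane from $b_i$. By (1) and the preceding bounds, the right side changes by at most $K\sqrt\eta$. Hence so does $c_{i0}$.

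The first two cases also show that no two linear constraints of a cell define the same hyperplane meeting $A$. The derivative of the cell mass with respect to the offset of each constraint is therefore its wall integral, and the chain rule gives $J$. Summing the bounds over all walls proves the inequality. ∎

*Proof of Lemma 2.3.* Fix $y\in Y$ and put $\Phi(z)=\sum_{0\le l<k\le n}c_{kl}|z_k-z_l|$. We first prove

$$\operatorname{Lip}(z)\le K\Phi(z).\tag{5}$$

Choose $x\in RV_i$ and $x'\in RV_j$ uniformly and independently. Call a crossing of the segment $xx'$ with a wall *bad* if the wall has area less than $\vartheta$, or if its unit normal $\mathbf n$ at the crossing satisfies $|\langle x'-x,\mathbf n\rangle|<\vartheta$.

Fix $x$, and let $\Gamma$ be part of a wall. If the half of the segment nearer $x'$ meets $\Gamma$, then $x'$ belongs to $\{x+t(u-x):u\in\Gamma,\ 1\le t\le2\}$. This set has volume at most $2^d\int_\Gamma|\langle u-x,\mathbf n\rangle|\,du$. There are at most $n^2$ walls, and their total area is $O(n)$ because the cells are convex. Treating the other half symmetrically, a bad crossing has probability $O(n^2\vartheta/v)$.

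For some $\vartheta=1/K$, there is consequently a segment with no bad crossing. We may also require that it meets no intersection of distinct walls.

Define $G(u)=b_k$ on $RV_k$, and $G(u)=u$ on the uncovered region. This is the gradient of the convex function

$$\tfrac12\max\{|u|^2,\ \max_k(2\langle u,b_k\rangle-|b_k|^2+y_k)\}.$$

So $\langle G,x'-x\rangle$ is nondecreasing along the segment, with total increase at most $\sqrt d\,|b_i-b_j|$.

At a wall $(k,l)$, the map $G$ jumps in the normal direction. The length of the jump is $g_{kl}=|b_k-b_l|$, or $g_{k0}=\sqrt{y_k}$ for a spherical wall. Hence, summing over the crossings, $\vartheta\sum g_{kl}\le\sqrt d\,|b_i-b_j|$. At each crossing we also have $c_{kl}\ge\vartheta/(2\kappa g_{kl})$. Therefore

$$|z_i-z_j|\le\sum\frac{\Phi(z)}{c_{kl}}\le\frac{2\kappa\sqrt d}{\vartheta^2}\,\Phi(z)\,|b_i-b_j|.$$

This proves (5). Since $\Phi$ is linear in the $c_{kl}$, inequality (5) also holds for their averages.

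Now suppose $z_k\ne z_l$, and choose a nonzero threshold $t$ strictly between them. Let $U=\{i:z_i>t\}$ if $t>0$, and $U=\{i:z_i<t\}$ otherwise. In $\sum_{i\in U}(\bar Jz)_i$, the terms internal to $U$ cancel, and the remaining terms all have the same sign. Thus

$$\bar c_{kl}|z_k-z_l|\le\sum_{i:\,z_i\ne0}|(\bar Jz)_i|.$$

Sum over all pairs and apply (5). For the last assertion, use $m(y)-m(y')=\bar J(y-y')$. ∎

*Proof of Lemma 2.4.* Let $\lambda<\lambda'$, $s=\lambda'-\lambda$ and $z=y(\lambda')-y(\lambda)$. The change in the masses is $\bar Jz$. Applying (5) to an indicator vector shows that every nonempty proper $U\subset\{1,\dots,n\}$ has $\bar c_{ij}>0$ for some $i\in U$ and $j\notin U$, possibly $j=0$.

The set $U=\{i:z_i>s\}$ is proper. If it were nonempty, then $\sum_{i\in U}(\bar Jz)_i>0$. But every $i\in U$ has $y_i(\lambda)<\lambda$, so it receives its full mass at $\lambda$, and $(\bar Jz)_i\le0$. Thus $z\le s$.

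Likewise, $U=\{i:z_i<0\}$ is proper and would have $\sum_{i\in U}(\bar Jz)_i<0$ if nonempty. All its members receive their full mass at $\lambda'$, which is a contradiction. Thus $z\ge0$.

If $b_i$ receives its full mass at $\lambda'$, its mass has not decreased. Otherwise $z_i=s$ is the largest coordinate of $z$, and $(\bar Jz)_i\ge0$. Hence

$$\|\bar Jz\|_1=\sum_i\bar c_{i0}z_i\le Ks,$$

and Lemma 2.3 completes the proof. ∎

## B Missing Proofs from Section 3

*Proof of Lemma 3.1.* We use a recursion over faces, as in Lasserre's integration formula [14]. Let $\Pi(y)\subset\mathbb R^k$, with $k\le d$, be defined by at most $n+2d$ inequalities with fixed normals and right sides affine in $y$. Assume that it lies in the ball of radius $\sqrt d$ about the origin. Let $s(y)$ be a polynomial of degree at most two. We claim that, for $Q\ge\max\{|\mathbf e|,\log_2n\}$, the function

$$\mathcal I(y)=\int_{\Pi(y)\cap\{|x|^2\le s(y)\}}x^{\mathbf e}\,dx$$

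has an $(nQ)^{O(1)}$-simple approximation with error $2^{-Q}$, constructible in $(nQ)^{O(1)}$ time.

We use induction on $k$. For $k=0$, the function is the indicator of a conjunction of tests. Let $k\ge1$. If $s\le2^{-2Q-2}$, return zero. If $s>d$, replace $s$ by $d$. Put $g=k+|\mathbf e|$ and $\varphi(u)=\min\{1,u^{-g/2}\}$. The Lipschitz vector field $x^{\mathbf e}\varphi(|x|^2/s)\,x$ has divergence $gx^{\mathbf e}$ inside the ball and zero outside it. Hence

$$\mathcal I=\frac1g\sum_Fh_F\int_Fx^{\mathbf e}\varphi(|x|^2/s).$$

The sum is over the faces cut out by the constraints $\langle x,\mathbf n_F\rangle\le h_F(y)$ with unit normals. Linear tests remove repeated constraints, as well as those with $|h_F|>\sqrt d$, whose faces are empty. The formula also holds when $\Pi$ has dimension $k-1$, because the two opposite constraints then cancel.

The argument of $\varphi$ is at most $2^{O(Q)}$. Use the constant one on $[0,1]$, and Taylor polynomials of degree $O(Q)$ on the intervals $[(5/4)^j,(5/4)^{j+1}]$. For any required constant $c$, this approximates $\varphi$ within $2^{-cQ}$ by

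$$\sum_{j=0}^{O(Q)}g_j(u)\,\mathbf 1[u\le(5/4)^j].$$

The polynomials $g_j$ have degree $O(Q)$ and coefficients bounded by $2^{Q^{O(1)}}$.

On $F$, write $x=h_F\mathbf n_F+x'$ with $x'\perp\mathbf n_F$. Each indicator becomes the condition $|x'|^2\le(5/4)^js-h_F^2$. Expanding the integrands gives $(nQ)^{O(1)}$ integrals of the original form in dimension $k-1$. Their coefficients are polynomials in $h_F$ and $1/s$ whose values and derivatives are bounded by $2^{Q^{O(1)}}$.

Approximate these integrals by induction, with $Q$ replaced by a sufficiently large polynomial in $Q$. Approximate $1/s$ to the same precision by Taylor polynomials on geometric intervals. This proves the claim, since the recursion has depth at most $d$.

After moving $b_i$ to the origin, $RV_i(y)$ has the required form with $s=y_i$. The coefficients of $f$ are at most $\kappa2^{O(q)}$. The claim therefore applies, monomial by monomial, to $m_i$ and to

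$$D(y)=\sum_i\nu_iy_i-\sum_i\int_{RV_i(y)}(y_i-|x-b_i|^2)f(x)\,dx.\qquad∎$$

*Proof of Lemma 3.2.* The ellipsoid method maximizes a Lipschitz concave function over a box, given an approximate evaluation oracle, in time polynomial in the dimension and the number of bits of precision [10]. Using Lemma 3.1, find $\hat y\in[0,\lambda]^n$ with $D(\hat y)\ge D(y(\lambda))-\gamma$. Add a constant to all coordinates to make their maximum $\lambda$. This does not decrease $D$.

By (1), the gradient of $D$ is $K\Delta$-Lipschitz on $\mathbb R^n$. The standard inequality for smooth concave functions gives

$$D(\hat y)\le D(y(\lambda))+\langle\nabla D(y(\lambda)),\hat y-y(\lambda)\rangle-\frac{\|m(\hat y)-m(y(\lambda))\|_2^2}{2K\Delta}.$$

The inner product is nonpositive by optimality. So the masses differ by at most $K\sqrt{\Delta\gamma}$, and $\hat y\in Y$ for small $\gamma$. Lemma 2.3 and (2) now give $\|\hat y-y(\lambda)\|_*\le K\sqrt{\Delta\gamma}$. Take $\gamma=\eta^2/(K\Delta)$ with $K$ sufficiently large. ∎

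## C Missing Proofs from Section 4

All implicit constants in this appendix are absolute.

*Proof of Lemma 4.1.* Let $\ell=1-2r\le\min\{a,b\}$. Two cuts of area $\ell^2/2$, in directions $\pm(1,1)$, remove opposite corner triangles. The remaining hexagon has area $4r-4r^2$. It lies in a strip on which $x_1+x_2$ ranges over an interval of length

$$w=a+b-2\ell=4r+\frac{p^2}{1+p}\le5r.$$

The hexagon coincides with this strip where $|x_1-x_2|\le0.9$, and it is contained in $|x_1-x_2|\le1.02$. Each end beyond $0.9$ has area at most $0.06w<r$.

Two more cuts of area $r$, in directions $\pm(1,-1)$, therefore leave a parallelogram of fixed area $2r-4r^2\ge r$. It is a register with signal $F=w/(4r+r^2/2)-1$. Substituting $p=0$ and $p=\pm r$ gives the inequalities. ∎

*Proof of Lemma 4.2.* We again cut out a diagonal strip. Before doing so, we shape the boundary near both ends of one diagonal cut, so that the width of the strip oscillates.

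**1. An oscillating spline.** Let $h=r/k$ and $\gamma=1/(8k+2)$. For $j=1,\dots,2k$, let $t_j=(j-k-\frac34)h$. Define

$$E^\circ(s)=\frac\gamma2\sum_{j=1}^{2k}(s-t_j)_+^2,\qquad G(p)=\frac{p^2}8-E^\circ(p)-E^\circ(-p).$$

The function $G$ is even and continuously differentiable. The count $\#\{j:t_j<p\}+\#\{j:t_j<-p\}$ equals $2k$ at $p=0$. As $p$ increases to $r$, this count rises by one when $p/h\equiv1/4\pmod1$, and falls by one when $p/h\equiv3/4\pmod1$.

Thus $G''$ alternates between $\gamma/2$ and $-\gamma/2$. Integrating twice shows that $G$ has period $h$ on $[0,r]$, and that $G(h/2)-G(0)=\gamma h^2/32$. With $\bar G=G(0)+\gamma h^2/64=O(r^2)$, we obtain

$$(-1)^{j+1}\big(G(jh/2)-\bar G\big)=\frac{\gamma h^2}{64}\ge\frac{r^2}{640k^3}\qquad(j=0,\dots,2k).\tag{6}$$

Let $A^*$ be a multiple of $\theta$ nearest to $1/128$. Define $\ell>0$ by $\ell^2/2+\bar G=A^*$, and put $\xi=1-\ell$. Then $\ell=1/8+O(\theta+r)$.

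**2. Two fans of triangles.** Use the area-preserving coordinates

$$u=b-x_2,\qquad t=\xi-x_1+u,$$

which are attached to the upper left corner of the rectangle. Let $A_j$ be a multiple of $\theta$ nearest to $\frac{\xi^2}2\cdot\frac{j\gamma}{1-j\gamma}$. For small $c_0$, we have $0=A_0<\dots<A_{2k}$.

Let $\Lambda_0$ be the top line $u=0$. For $j\ge1$, let $X_j$ be the point of $\Lambda_{j-1}$ with $t=t_j$. Choose the line $\Lambda_j$ through $X_j$ so that it meets the left side below $\Lambda_{j-1}$, and the triangle between these two lines and the left side has area $A_j-A_{j-1}$.

Suppose inductively that the earlier slopes $du/dt$ lie in $[0,1/3]$. Then $u(X_j)=O(r)$ and $x_1(X_j)=\xi+O(r)$. So $\Lambda_j$ meets the left side at depth

$$u_j=\sum_{i\le j}\frac{2(A_i-A_{i-1})}{x_1(X_i)}=\frac{\xi j\gamma}{1-j\gamma}+O(\theta+r).$$

Its slope is $u_j/(\xi+u_j)+O(r)=j\gamma+O(\theta+r)$. Since $j\gamma<1/4$, the induction continues.

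Cut along $\Lambda_1,\dots,\Lambda_{2k}$ in order. The directions and areas of these cuts do not depend on $p$. Together they remove the part of the rectangle with $0\le u\le g(t)$, where $g$ is convex and piecewise linear, vanishes for $t\le t_1$, and has breakpoints $t_j$. For $|s|\le3r$, the function $E(s)=\int_{-\infty}^sg$ satisfies

$$E(s)=E^\circ(s)+O((\theta+r)r^2),\qquad E'(s)=O(r).\tag{7}$$

The removed fan lies in $\{x_2-x_1\ge0.12,\ x_2\ge0.69\}$. Remove a second fan at the lower right corner by exchanging the roles of $(x_1,a)$ and $(x_2,b)$. The two fans are disjoint.

**3. The diagonal cut.** Cut area $A^*$ in direction $(1,1)$, and write the cutting line as $x_1+x_2=2-\ell+\omega$. Let $p'=b-1=-p+p^2+O(r^3)$. In the coordinates of the first fan, the line is $t=p'-\omega$. In those of the second, it is $t=p-\omega$. For $|\omega|\le r$, the remaining area beyond the line is therefore

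$$H(p,\omega)=\tfrac12(\ell+p+p'-\omega)^2-E(p'-\omega)-E(p-\omega).$$

By (7), for small $c_0$,

$$-\tfrac17\le\partial_\omega H\le-\tfrac19,\qquad H(p,0)=A^*+G(p)-\bar G+O((\theta+r)r^2).$$

So $H(p,\omega)=A^*$ has a continuous solution $\omega(p)=O(r^2)$. For small $c_0$, the error term is at most half of the lower bound in (6). Consequently,

$$(-1)^{j+1}\omega(jh/2)\ge r^2/(200k^3).\tag{8}$$

**4. The new register.** Cut area $A^*$ in direction $(-1,-1)$. This removes the triangle $x_1+x_2\le\sqrt{2A^*}$. Where $|x_1-x_2|\le0.1$, the remaining region is bounded only by the two diagonal cuts. Between them, $x_1+x_2$ ranges over an interval of length $w_0+\omega(p)$, where

$$w_0=2-\ell-\sqrt{2A^*}=7/4+O(\theta+r).$$

Finally, cut in directions $\pm(1,-1)$. For the two areas, take those of the parts $\pm(x_1-x_2)\ge1/16$ at $p=0$, rounded to multiples of $\theta$. For all $|p|\le r$, the cutting lines are $x_1-x_2=\pm1/16+O(\theta+r)$.

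What remains is a parallelogram of fixed area $7/64+O(\theta+r)\ge1/16$. It is a register with signal $F=\omega/w_0$. Since $r\le c_0/k^3$, inequality (8) proves the lemma. ∎

*Proof of Lemma 4.3.* Let $o=(\delta,\delta)$ and $\sigma=\delta^{n-1}$. For $s\in\{1,2\}$, define an instance $B_s\subset A$ by

$$b_i=o+\delta^iv_i\quad(i\le n-2),\qquad b_{n-1}=o+s\sigma v_{n-1},\qquad b_n=o-s\sigma v_{n-1}.$$

The direction $v_{n-1}$ is chosen below. For $i<j$, the vector $b_i-b_j$ is a positive multiple of $v_i+O(\delta)$. All pairwise distances are at least $\delta^n$.

**1. Only $b_1$ can be short of mass.** Fix $\beta$. Consider valid weights for either the $\lambda_\beta$-ROT plan or the $(1-\beta)$-OPT plan, and let $U_i=\bigcup_{j>i}RV_j$.

The covered region $U_0$ lies between the intersections of $A$ with the discs about the origin of radii $\sqrt{\max_i y_i}\pm3\delta$. In both cases, this gives $\operatorname{area}(U_0\triangle P_0)=O(\delta)$. Hence $b_1$ receives mass at least $\nu_1/2$.

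If $y_j\ge y_1$ for some $j>1$, then every $x\in RV_1$ satisfies $\langle x-b_j,b_1-b_j\rangle\ge0$. This forces $x_1=O(\delta)$, contradicting the bound on the mass of $RV_1$. Thus $y_j<y_1$, and every $b_j$ with $j>1$ receives its full mass.

**2. The cells imitate the cuts.** For $x\in RV_i$ and $x'\in RV_j$, we have $\langle x-x',b_i-b_j\rangle\ge0$. If $i<j$, this gives $\langle x-x',v_i\rangle\ge-O(\delta)$. So for some $t$, the set $U_i$ differs from $U_{i-1}\cap\{\langle x,v_i\rangle\le t\}$ in area $O(\delta)$.

Let $e_i=\operatorname{area}(U_i\triangle P_i)$, and let $P'=P_{i-1}\cap\{\langle x,v_i\rangle\le t\}$. Then $\operatorname{area}(U_i\triangle P')\le e_{i-1}+O(\delta)$. The sets $P'$ and $P_i$ are nested, and $P_i$ has the same area as $U_i$. Therefore $e_i\le2e_{i-1}+O(\delta)$. It follows that every cell differs from the corresponding piece of the cutting process in area $O(2^n\delta)$.

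**3. Reading the signal from the profiles.** Choose $v_{n-1}$ normal to the sides $x_1=0$ and $x_1=a$ of the final register. Its true width in this direction is $W(1+p)$ for a constant $W$. Since its area is $2\nu_n$ and it lies in $A$, we have $W\ge\nu_n$. For the optimal plan on $B_s$, let

$$M_s=\int_{RV_{n-1}}\langle x,v_{n-1}\rangle\,dx-\int_{RV_n}\langle x,v_{n-1}\rangle\,dx.$$

By Step 2, during every sweep,

$$M_s=\tfrac12\nu_nW(1+p)+O(2^n\delta).\tag{9}$$

Keep the assignment of this plan fixed, and move the last two points from their positions in $B_1$ to their positions in $B_2$. The cost changes by exactly $6\nu_n\sigma^2-2\sigma M_s$. Using each optimal assignment in the other instance gives

$$M_1\le\frac{R_1(\lambda_\beta)-R_2(\lambda_\beta)+6\nu_n\sigma^2}{2\sigma}\le M_2,\tag{10}$$

where $R_s$ is the robust profile of $B_s$.

Suppose $\tilde R_s$ approximates $R_s$ within $\delta^n$ and has size at most $Z$, for both $s=1,2$. Then

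$$\frac{\tilde R_1-\tilde R_2+6\nu_n\sigma^2}{2\sigma}-\frac{\nu_nW}2$$

has size at most $2Z^2$. By (9) and (10), it equals $\nu_nWp/2+O(2^n\delta)$ during every sweep. For small $c_1$, it has the sign of $p$ at all endpoints of sweeps.

These endpoints include $N+1$ parameter values at which the signs alternate. A piece of degree $g$ contains at most $g+1$ of them. Hence $2Z^2\ge N$, and one of the two instances proves part 1. Inequality (10) also holds with $C_s(1-\beta)$ in place of $R_s(\lambda_\beta)$, which proves part 2.

**4. Reading the signal from adjacencies.** Now choose $v_{n-1}$ so that, in the coordinates of the final register, $P_{n-1}$ is its half $x_1+x_2\le(a+b)/2$. Let $j$ be the cut that created the top side of the register. The piece removed by cut $j$ contains that side and lies in $x_2\ge b$.

When $p=r$, we have $a>b$, and this piece shares a segment with $P_{n-1}$. When $p=-r$, the two sets are at positive distance.

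Let $\delta$ tend to zero. At each of the finitely many endpoints of sweeps, the cells converge in area of symmetric difference to convex bodies with nonempty interior. They therefore converge in Hausdorff distance as well. For small $\delta$, the cells $RV_j$ and $RV_n$ are thus disjoint when $p=-r$.

When $p=r$, take a small disc centered at an interior point of the shared segment. For small $\delta$, this disc is covered, meets no other cell, and meets both $RV_j$ and $RV_n$ in positive area. So these two cells share a wall. Their adjacency changes in every sweep, which proves part 3. ∎
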